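# The Amount of Information Pooling Needed for Sharp Adaptive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many empirical coefficients a series estimator must use, in estimating any one coefficient, if it is to attain Pinsker's constant adaptively over Sobolev balls in Gaussian white noise. We find the exact asymptotic risk of the best rate-adaptive estimator that uses at most $(c+o(1))\log n$ coefficients, when these may be selected at random before the data are seen. In this class, sharp adaptation to all radii and all smoothness indices $\alpha\ge\alpha_0$ is possible if and only if $c$ is at least an explicit constant $c_*(\alpha_0)$. For example, $c_*(1)=7.05\ldots$. Without randomization we show that $25c_*(\alpha_0)$ suffices. We also find the exact constant, in the worst case over the radius, for estimators acting separately on the blocks of a nonrandom partition. It is attained by consecutive blocks and exceeds Pinsker's constant for every finite $c$.

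**Keywords:** Adaptive estimation; Block thresholding; Information pooling; James-Stein estimator; Pinsker constant; Sobolev space; White noise.

**AMS Subject Classification:** Primary: 62G05; Secondary: 62C20, 62G20.

## 1 Introduction

An adaptive series estimator decides how much to shrink each empirical coefficient by looking at other coefficients. This paper studies how many it must look at in order to attain the asymptotic minimax constant over a scale of Sobolev balls.

The question is suggested by Cai, Low and Zhao (2009). Their blockwise James-Stein estimator is sharp-adaptive, but the block containing the $i$th coefficient has about $i/\log n$ members, which is roughly a power of $n$ at the frequencies that matter. They compare it with the BlockJS estimator of Cai (1999), whose blocks have length $\log n$. BlockJS is not sharp-adaptive. It usually does better, however, on their spatially inhomogeneous Bumps signal, and they attribute this to its shorter blocks. Is the loss of sharpness due to the particular shrinkage rule, to the number $\log n$, or to the use of disjoint blocks?

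We show that it is due to disjointness. No rule based on a nonrandom partition into blocks of size $O(\log n)$ is sharp-adaptive, however the blocks are arranged. Yet blocks of a sufficiently large logarithmic size are enough if each may also consult one block of lower frequency.

When the coefficients to be consulted may be drawn at random, the problem has an exact solution. With $(c+o(1))\log n$ coefficients per coordinate, sharp adaptation over all Sobolev balls of smoothness at least $\alpha_0$ is possible if and only if

$$c\ \ge\ \frac{2}{2\alpha_0+1}\left\{\frac{\alpha_0}{\alpha_0+1}-\log\frac{2\alpha_0+1}{\alpha_0+1}\right\}^{-1}.$$

Below this value we find the exact factor by which the risk must increase. For nonrandom overlapping sets of coefficients we locate the critical value only within a factor of 25.

The closest earlier work is Cai (2008); see also the survey Cai (2012). It shows that term-by-term rules cannot adapt to the minimax *rate*, and that pooling of order $\log n$ is what rate adaptation requires. Our results concern the minimax *constant*. The relation between block length, threshold and risk for particular shrinkage rules is studied in Cai (1999, 2002) and Efromovich (2004). Sharp adaptation goes back to Efromovich and Pinsker (1984), and later procedures include those of Cavalier and Tsybakov (2001), Zhang (2005) and Cai and Zhou (2009). All sharp-adaptive procedures known to us pool a number of coefficients of larger order than $\log n$.

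Several ingredients below are borrowed. The shrinkage factor is the penalized Stein factor of Cavalier and Tsybakov (2001). Overlapping blocks appear in Cai and Silverman (2001), and blocks running across resolution levels in Cai and Low (2005). The lower bounds start from a change of measure at the origin, in the manner of Brown and Low (1996) and Cai (2008).

Section 2 describes the estimators. Section 3 finds the critical amount of pooling, Section 4 treats nonrandom pools and Section 5 treats partitions. We end with some numerical values of the constants.

## 2 The estimators

In an orthonormal basis the white noise model takes the form

$$y_i=\theta_i+n^{-1/2}z_i,\qquad z_i\overset{iid}{\sim}N(0,1),\quad i=1,2,\ldots, \tag{1}$$

with risk $R(\theta,\hat\theta)=E_\theta\|\hat\theta-\theta\|^2$. The Sobolev ball is $\Theta(\alpha,B)=\{\theta:\sum a_i\theta_i^2\le B\}$, where $a_i=a_i(\alpha)>0$ and $a_i/i^{2\alpha}\to1$. Put

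$$r=\frac{2\alpha}{2\alpha+1},\qquad \tau_\alpha=\frac{\alpha}{\alpha+1},\qquad C_\alpha=(2\alpha+1)^{1-r}\tau_\alpha^{\,r}.$$

By the theorem of Pinsker (1980), the minimax risk over $\Theta(\alpha,B)$ satisfies

$$nR_*(\alpha,B)=C_\alpha(nB)^{1-r}(1+o(1)). \tag{2}$$

Write $\rho_n(\hat\theta;\alpha,B)=\sup_{\theta\in\Theta(\alpha,B)}R(\theta,\hat\theta)/R_*(\alpha,B)$. An estimator is sharp-adaptive over a collection of balls if $\rho_n\to1$ for each of them.

Call $\hat\theta$ an *$m$-pooling estimator* if each $\hat\theta_i$ depends on the data only through $(y_j)_{j\in\mathcal P_i}$, where the *pool* $\mathcal P_i$ has at most $m$ members. The pools may depend on $n$. They may be drawn at random, independently of the data, and the risk then includes the expectation over the draw. Call $\hat\theta$ an *$m$-block estimator* if, in addition, $\mathcal P_i$ is the block containing $i$ in a nonrandom partition of the indices. The blocks need not be intervals. Except in Corollary 2 we assume that

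$$m=m_n,\qquad m/\log n\to c\in(0,\infty).$$

Fix an upper limit $\beta\in(0,\infty]$ for the smoothness and let $\gamma=1/(2\beta+1)$. The main case is $\beta=\infty$, $\gamma=0$. Every ball contains the origin. Hence any estimator attaining the minimax rate for values of $\alpha$ approaching $\beta$ satisfies

$$nR(0,\hat\theta)\le n^{\gamma+o(1)}. \tag{3}$$

This is the only adaptivity assumption in our lower bounds.

Let $I(s)=\frac12\{s-\log(1+s)\}$, the Kullback-Leibler divergence of $N(0,1+s)$ from $N(0,1)$. Our estimators are built in three steps.

1. Choose an integer $k\ge1$ and put $\ell=[m/k]$ and $\epsilon=\ell^{-1/4}$. Form the groups $G_j=\{i:(j-1)\ell<i\le j\ell\}$ and let $Z_j=(n/\ell)\sum_{i\in G_j}y_i^2$.

2. Attach to group $j$ a set $S_j\subset\{1,\ldots,j\}$ that contains $j$ and has at most $k$ members. Compute the likelihood ratio statistic $\Lambda_j=\ell\sum_{l\in S_j}I((Z_l-1)_+)$.

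3. For $i\in G_j$ set
$$\hat\theta_i=\begin{cases}\left(1-\dfrac{1+\epsilon}{Z_j}\right)_+y_i&\text{if } j\le n\text{ and }\Lambda_j>\log(j/n^\gamma),\\[2mm] 0&\text{otherwise.}\end{cases} \tag{4}$$

We use three designs.

- **Random**, $\hat\theta^R$. Here $k=[m^{1/3}]$, and $S_j$ consists of $j$ and a simple random sample of $\min(k-1,j-1)$ smaller indices.
- **Parent**, $\hat\theta^P$. Here $k=2$, $S_1=\{1\}$ and $S_j=\{j,[j/2]\}$ for $j\ge2$.
- **Consecutive**, $\hat\theta^C$. Here $k=1$ and $S_j=\{j\}$.

All three are $m$-pooling estimators, and the last is an $m$-block estimator. None depends on $\alpha$ or $B$. In each design $k\ell\sim m$ and $k=o(\ell)$.

## 3 The critical amount of pooling

For $0<\alpha<\beta$ define $\delta$, $\tau=\tau(\alpha,c)>0$ and $c_*(\alpha)$ by

$$\delta=\frac1{2\alpha+1}-\gamma,\qquad c\,I(\tau)=\delta,\qquad c_*(\alpha)=\frac{\delta}{I(\tau_\alpha)}. \tag{5}$$

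Note that $\gamma+\delta=1-r$.

**Theorem 1** *(i) Every $m$-pooling estimator satisfying (3) obeys*

$$\liminf_{n\to\infty}\rho_n(\hat\theta;\alpha,B)\ \ge\ \max\{1,\tau/\tau_\alpha\}^{r}\qquad\text{for all }0<\alpha<\beta,\ B>0. \tag{6}$$

*(ii) The estimator $\hat\theta^R$ satisfies (3), and $\rho_n(\hat\theta^R;\alpha,B)$ converges to the right side of (6) for all $0<\alpha<\beta$ and $B>0$.*

The inequality $\tau\le\tau_\alpha$ is equivalent to $c\ge c_*(\alpha)$, and $c_*$ is decreasing. This gives the following conclusion.

**Corollary 1** *Let $0<\alpha_0<\beta$ and allow random pools. There is an $m$-pooling estimator that is sharp-adaptive over $\{\Theta(\alpha,B):\alpha_0\le\alpha<\beta,\ B>0\}$ if and only if $c\ge c_*(\alpha_0)$.*

We shall use some elementary properties of $I$. It is increasing and convex, $I(\sqrt u)$ is concave in $u$, and $s\le4I(s)+1$. Also, $\zeta\mapsto I((\zeta^2-1)_+)^{1/2}$ is 1-Lipschitz on $[0,\infty)$. After differentiation this last fact reduces to $\sinh v\ge v$ with $v=2\log\zeta$.

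The first lemma says that a coefficient cannot be estimated at all when the signal in its pool lies below the level $\tau$.

**Lemma 1** *Fix $0<\alpha<\beta$, $0<\tau_0<\tau$ and $\eta>0$. There is a $T<\infty$ with the following property. Let $\xi_i$ be independent standard normal variables conditioned on $|\xi_i|\le T$. Give $\theta$ the prior $\theta_i=(s_i/n)^{1/2}\xi_i$, where $s_i=s_{i,n}\ge0$ and $\sum s_i=O(n^{1-r})$. Let $\hat\theta$ be an $m$-pooling estimator satisfying (3). Let $\mathcal H$ be a set of indices $i$ such that $\sum_{j\in\mathcal P_i}s_j^2\le m\tau_0^2$ for every draw of the pools. Then the Bayes risk satisfies*

$$nE\|\hat\theta-\theta\|^2\ \ge\ \sum_{i\in\mathcal H}s_i+\sum_{i\notin\mathcal H}\frac{s_i}{1+s_i}-\eta\sum_i s_i-o(n^{1-r}).$$

**Proof:** Fix $\tau'\in(\tau_0,\tau)$. Choose $T\ge1$ so large that $\omega=Ez_1^2\mathbf 1\{|z_1|>T\}$ satisfies $4\omega\le\eta$ and $I(\tau')-\log(1-\omega)<I(\tau)$.

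The Bayes rule for $\sqrt n\theta_i$ is bounded by $T\sqrt{s_i}$. Its risk under the untruncated normal prior therefore exceeds its Bayes risk by at most $4\omega s_i$. The former risk is at least $s_i/(1+s_i)$. This accounts for the indices outside $\mathcal H$.

Let $i\in\mathcal H$ and condition on the pools. The likelihood ratio of the marginal law of $(y_j)_{j\in\mathcal P_i}$ to its law at $\theta=0$ is at most $(1-\omega)^{-m}e^{Y_i}$, where

$$Y_i=\frac12\sum_{j\in\mathcal P_i}\left\{\frac{s_j\,ny_j^2}{1+s_j}-\log(1+s_j)\right\}.$$

Under the marginal law, $EY_i\le\sum_{\mathcal P_i}I(s_j)\le mI(\tau_0)$ by concavity of $I(\sqrt u)$. Also $\operatorname{Var}Y_i\le\sum_{\mathcal P_i}s_j^2\le m\tau_0^2$. Thus $\Omega_i=\{Y_i\le mI(\tau')\}$ has probability $1-O(1/m)$, uniformly in $i$. On $\Omega_i$ the likelihood ratio is at most $n^{\delta-\nu}$ for a fixed $\nu>0$ and all large $n$. By (3),

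$$\sum_{i\in\mathcal H}nE\hat\theta_i^2\mathbf 1_{\Omega_i}\le n^{\delta-\nu}\,nR(0,\hat\theta)=o(n^{1-r}).$$

Now use $(\hat\theta_i-\theta_i)^2\ge(\theta_i^2-2\theta_i\hat\theta_i)\mathbf 1_{\Omega_i}$ and $nE\theta_i^2\mathbf 1_{\Omega_i}\ge s_i\{1-\omega-O(T^2/m)\}$. By the Cauchy-Schwarz inequality the cross terms contribute $o(n^{1-r})$. ∎

**Proof of Theorem 1(i):** Clearly $\rho_n\ge1$. In Lemma 1 take $s_i=\tau_0$ for $i\le M$ and $s_i=0$ otherwise, where

$$M=\left[\{(1-\eta)(2\alpha+1)nB/\tau_0\}^{1-r}\right].$$

All indices may be put in $\mathcal H$. By Chebyshev's inequality the prior probability of $\Theta(\alpha,B)$ tends to one. Clip $\hat\theta_i$ at $\pm T(s_i/n)^{1/2}$. This preserves the pools and (3), does not increase the loss on the support of the prior, and bounds that loss by $O(M/n)$. Hence

$$n\sup_{\theta\in\Theta(\alpha,B)}R(\theta,\hat\theta)\ge(1-\eta)\tau_0M-o(M).$$

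Divide by (2), and let $\eta\downarrow0$ and $\tau_0\uparrow\tau$. ∎

The upper bounds require more notation. Put

$$\phi(s)=\frac{s^2}{1+s},\qquad w(x)=(1-x^{2\alpha})_+,\qquad g(x)=(1-x^\alpha)_+^2.$$

Then $\int_0^1w=r$ and $L_*:=\int_0^1g=r\tau_\alpha$. The ratio $g/w$ decreases from 1 to 0 on $(0,1)$. For $0\le x\le1$ and $s\ge0$,

$$g(x)-\{w(x)s-\phi(s)\}=\frac{\{1-x^\alpha(1+s)\}^2}{1+s}\ \ge\ 0. \tag{7}$$

Calculus shows that for $L>0$,

$$\min_{M>0}\{LM+nBM^{-2\alpha}\}=(L/L_*)^r\,C_\alpha(nB)^{1-r}. \tag{8}$$

Given a design, a number $\tau_1>0$ and a nonnegative sequence $s$, let $F_j$ be the event $\sum_{l\in S_j}I(s_l)\le kI(\tau_1)$. Let $p_j=P(F_j)$, which is 0 or 1 in the nonrandom designs. Define

$$\Gamma_N(\tau_1)=\sup_s\ \frac1N\sum_{j=1}^N\{w(j/N)s_j-(1-p_j)\phi(s_j)\}, \tag{9}$$

where the supremum is over nonnegative sequences vanishing for $j\le\sqrt N$. From now on $N=N_n$ denotes a sequence of integers with $\ell N\asymp n^{1-r}$.

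**Lemma 2** *Fix one of the three designs, $0<\alpha<\beta$ and $\tau_1>\tau$. If $\limsup\Gamma_N(\tau_1)\le L$ for every such sequence $N$, then $\limsup\rho_n(\hat\theta;\alpha,B)\le(L/L_*)^r$ for every $B>0$.*

**Proof:** Choose $N$ so that $\ell N$ is asymptotic to the minimizer in (8). All remainders below are uniform over $\theta\in\Theta(\alpha,B)$. Put $s_j=(n/\ell)\sum_{i\in G_j}\theta_i^2$, so that

$$\ell\sum_{j>\sqrt N}(j/N)^{2\alpha}s_j\le(1+o(1))\,nB(\ell N)^{-2\alpha}=O(\ell N). \tag{10}$$

Let $h_j$ be the shrinkage factor in (4), and let $A_j$ be the event that the first case of (4) applies. Expanding the square gives

$$n\sum_{i\in G_j}(\hat\theta_i-\theta_i)^2=\ell s_j(1-h_j\mathbf 1_{A_j})+h_j\mathbf 1_{A_j}\Big\{\sum_{i\in G_j}z_i^2-(1+\epsilon)\ell\Big\}. \tag{11}$$

*The second term of (11).* Let $X_j$ be the positive part of the expression in braces. Since $\epsilon^2\ell=\sqrt\ell$, the chi-square tail bound shows that each fixed moment of $X_j$ tends to zero faster than any power of $1/\log n$.

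Let $\mathcal E_j=\ell\sum_{l\in S_j}s_l$. In every design $\sum_{j\le n}P(l\in S_j)=O(k\log n)$, uniformly in $l$. By (10),

$$\sum_{j\le n}P(\mathcal E_j>1)\le O(k\log n)\sum_l\min(1,\ell s_l)=O(\ell Nk\log n).$$

As $X_j$ is independent of $S_j$, it follows that $\sum_{j\le n}EX_j\mathbf 1\{\mathcal E_j>1\}=o(\ell N)$.

Now condition on a set $S_j$ with $\mathcal E_j\le1$, and fix $0<\eta<\delta/3$. At $\theta=0$ Chernoff's bound gives $P_0\{\ell I((Z_l-1)_+)>t\}\le e^{-t}$. Hence $E_0e^{(1-\eta)\Lambda_j}\le\eta^{-k}$, and $P_0(A_j)\le\eta^{-k}(j/n^\gamma)^{-(1-\eta)}$. Hölder's inequality, applied to the likelihood ratio, gives $P_\theta(A_j)\le e^{1/(2\eta)}P_0(A_j)^{1-\eta}$. Since $k=o(\log n)$, a second application gives, for large $n$,

$$E_\theta X_j\mathbf 1_{A_j}\le P_\theta(A_j)^{1-\eta}\le n^{\gamma+3\eta+o(1)}/j.$$

The sum of these bounds over $j\le n$ is $o(n^{1-r})$. Thus the second term of (11) contributes at most $o(\ell N)$ in all.

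*The first term of (11).* Put $b_j=s_jE(1-h_j\mathbf 1_{A_j})\le s_j$. We have $1-h_j=\min\{1,(1+\epsilon)/Z_j\}$, $EZ_j=1+s_j$ and $\operatorname{Var}Z_j\le4(1+s_j)/\ell$. Chebyshev's inequality for the event $Z_j<(1-\epsilon)(1+s_j)$ yields

$$E(1-h_j)\le\left\{\frac{1+\epsilon}{1-\epsilon}+\frac4{\sqrt\ell}\right\}\frac1{1+s_j}.$$

Let $j\le N$ and condition on a set $S_j$ for which $F_j$ fails. Then $\Lambda_j^\circ:=\ell\sum_{l\in S_j}I(s_l)>k\ell I(\tau_1)$, whereas $\log(j/n^\gamma)\le(1+o(1))k\ell I(\tau)$. The Lipschitz property of $I$ noted above gives

$$E\Big(\sqrt{\Lambda_j}-\sqrt{\Lambda_j^\circ}\Big)^2\le\ell\sum_{l\in S_j}E\big(\sqrt{Z_l}-\sqrt{1+s_l}\big)^2\le\ell\sum_{l\in S_j}\frac{\operatorname{Var}Z_l}{1+s_l}\le4k.$$

Therefore $P(A_j^c\mid S_j)=O(k/\Lambda_j^\circ)$. Since $s_j\le4\Lambda_j^\circ/\ell+1$, we get $s_jP(A_j^c\mid S_j)=O(k/\ell)=o(1)$. Consequently, uniformly in $j\le N$,

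$$b_j\le p_js_j+(1-p_j)\frac{s_j}{1+s_j}+o(1)=s_j-(1-p_j)\phi(s_j)+o(1).$$

If $p_j>0$ then $s_j\le4kI(\tau_1)+1$, so $\sum_{j\le\sqrt N}b_j=O(k\sqrt N)=o(N)$. Replacing these initial $s_j$ by zero can only increase the remaining $p_j$. For $\sqrt N<j\le N$ write $s_j=w(j/N)s_j+(j/N)^{2\alpha}s_j$. For $j>N$ use $b_j\le(j/N)^{2\alpha}s_j$. Together with (10) this gives

$$nR(\theta,\hat\theta)\le\ell N\,\Gamma_N(\tau_1)+nB(\ell N)^{-2\alpha}+o(\ell N),$$

and (8) completes the proof. ∎

The next lemma is the main step. Its difficulty is that a few very large values $s_l$ can escape a random sample, so $p_j$ is not determined by an average of the sequence.

**Lemma 3** *For the random design, $\limsup\Gamma_N(\tau_1)\le r\sigma$ whenever $\sigma>\tau_1>0$ and $\sigma\ge\tau_\alpha$.*

**Proof:** Put $\kappa=(1+\sigma)/\sigma$, so that $I'(\sigma)=1/(2\kappa)$. Put $\sigma_1=\sigma-2\kappa\{I(\sigma)-I(\tau_1)\}<\sigma$. Fix $\eta>0$ so small that $\sigma_1(1-\eta)^{-2}+\eta\le\sigma$. Then fix $K\ge\eta^{-2\alpha}$ such that $I(s)\ge(1-\eta)s/2$ for $s>K$.

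Take any sequence $s$ allowed in (9). All remainders will be uniform in $s$. Write $d_j=s_j\mathbf 1\{s_j\le K\}$ and $e_j=s_j-d_j$, and set

$$k'=(1-\eta)k,\qquad u_j=\frac{\kappa e_j}{k'},\qquad d(x)=d_{\lceil x\rceil},\qquad q(x)=\sigma-\frac1x\int_0^xd(t)\,dt.$$

*Step 1: a coupling.* The tangent inequality $2\kappa I(s)\ge2\kappa I(\sigma)-\sigma+s$ shows, at $s=0$, that $2\kappa I(\sigma)-\sigma\le0$. Hence for every $l$,

$$2\kappa I(s_l)\ge2\kappa I(\sigma)-\sigma+(1-\eta)(d_l+\kappa e_l).$$

Let $j>\sqrt N$, so that $S_j$ has exactly $k$ members when $n$ is large. On $F_j$ we then have

$$\frac1{k'}\sum_{l\in S_j}d_l+\sum_{l\in S_j}u_l\le\frac{\sigma_1}{(1-\eta)^2}\le\sigma-\eta.$$

Only the marginal law of each $S_j$ matters, so we may use the familiar priority coupling from reservoir sampling. Let $U_l$ be independent uniform variables on $(0,1)$ and put $T_l=k'/U_l$. Let $S_j$ consist of $j$ and the $k-1$ indices $l<j$ with the largest $T_l$.

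For $x\in[j-1,j]$, the set $\{l<j:T_l>x\}$ includes each $l<j$ independently with probability $k'/x$. By Bernstein's inequality the following two statements hold outside an event of probability $O(e^{-\nu k})$, where $\nu=\nu(\eta,K)>0$. First, this set has fewer than $k$ members and so lies in $S_j$. Second, the sum of $d_l$ over it is at least $k'\{\sigma-q(x)-\eta\}$. Outside the exceptional event, therefore, $F_j$ implies

$$u_j+\sum_{l<j}u_l\mathbf 1\{T_l>x\}\le q(x). \tag{12}$$

Let $\chi_j$ be the indicator that (12) holds with $x=j$, and define

$$Q(x)=\sum_{l\le x}\chi_lu_l\mathbf 1\{T_l>x\},\qquad \pi(x)=P\{Q(x)\le q(x)\},\qquad V(x)=\sum_{l\le x}e_lE\chi_l.$$

We have shown that $p_j\le E\chi_j+O(e^{-\nu k})$, and that $p_j\le\pi(x)+O(e^{-\nu k})$ for $j-1<x<j$.

Put $W(x)=w(x/N)$. If $s_j\le K$, the $j$th summand of (9) is at most $\int_{j-1}^j\{Wd-(1-\pi)\phi(d)\}+o(1)$. If $s_j>K$, it equals

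$$p_jW(j)e_j+(1-p_j)\left\{\frac{e_j}{1+e_j}-(j/N)^{2\alpha}e_j\right\}.$$

This is at most $W(j)e_jE\chi_j+\mathbf 1\{j\le\eta N\}+o(1)$, because $p_j=0$ unless $e_j\le4kI(\tau_1)+1$.

Now sum over $j$ and integrate by parts, using $W(N)=0$ and $\int_0^NW=rN$. The sum in (9) is at most

$$(r\sigma+\eta+o(1))N+\int_0^N|W'|\,\{V-xq\}\,dx-\int_0^N(1-\pi)\phi(d)\,dx.$$

As $\eta$ is arbitrarily small, it suffices to show that the first integral does not exceed the second. We have $\int_0^N|W'|=1$, and $\pi=0$ wherever $q<0$. It is therefore enough to prove the following two inequalities, in which all integrals are restricted to $(0,N)$:

$$V(x)-xq_+(x)\le\int_{\{q>0\}}(1-\pi)\phi(d)\qquad(0<x\le N), \tag{13}$$

$$\int_{\{q<0\}}|W'(x)|\,\{-xq(x)\}\,dx\le\int_{\{q<0\}}\phi(d). \tag{14}$$

*Step 2: proof of (13).* Since $\chi_l$ is independent of $T_l$, we have $xEQ(x)=\kappa V(x)$. Moreover $Q(x)\le\sigma$. Indeed, if $l$ is the largest index contributing to $Q(x)$, then $\chi_l=1$ gives $Q(x)\le q(l)\le\sigma$.

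Put $\lambda=(2+\sigma)/(1+\sigma)$, so that $1<\lambda<\kappa$, and consider

$$H(x)=\frac x\kappa\,E\{Q(x)-\lambda q_+(x)\}_+.$$

Then $H\ge V-xq_+$, and $H$ vanishes near zero. If $Q$ jumps at an integer $j$, then almost surely $Q(j-)\le Q(j)\le q(j)$. Thus $H$ is continuous at the integers. Between consecutive integers $Q(x)$ takes finitely many fixed values, with probabilities that are smooth in $x$. Hence $H$ is absolutely continuous.

Let $j>\sqrt N$ and $j-1<x<x'<j$. Given the variables $\min(T_l,x)$, each term of $Q(x)$ survives to $x'$ with probability $x/x'$, and no new term appears. For $v\ge0$ and $Q(x)>0$, convexity gives

$$\{Q(x')-v\}_+\le\frac{Q(x')}{Q(x)}\{Q(x)-v\}_+.$$

It follows that $x'E\{Q(x')-v\}_+\le xE\{Q(x)-v\}_+$. Taking $v=\lambda q_+(x')$, we find

$$H(x')-H(x)\le\frac x\kappa\,E\big[\{Q(x)-\lambda q_+(x')\}_+-\{Q(x)-\lambda q_+(x)\}_+\big].$$

Thus $H'\le0$ almost everywhere on $\{q\le0\}$. Since $-xq'=d-\sigma+q$, almost everywhere on $\{q>0\}$ we have

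$$H'\le\frac\lambda\kappa\,(d-\sigma+q)_+\,P(Q\ge\lambda q).$$

The probability is at most $1-\pi$, because $\lambda>1$. If it is nonzero then $\lambda q\le\sigma$, and convexity of $\phi$ gives

$$\frac\lambda\kappa(d-\sigma+q)\le\frac{\sigma+\lambda(d-\sigma)}\kappa=\phi(\sigma)+\phi'(\sigma)(d-\sigma)\le\phi(d).$$

So $H'\le(1-\pi)\phi(d)\mathbf 1\{q>0\}$ almost everywhere, which proves (13).

*Step 3: proof of (14).* Let $(x_1,x_2)$ be a component of $\{q<0\}\cap(0,N)$. Since $q=\sigma$ near zero, $q(x_1)=0$. Hence $-xq(x)=\int_{x_1}^x(d-\sigma)$ on this component. With $\varrho=(x_2/N)^{2\alpha}\le1$ we also have $W(x)-W(x_2)=\varrho\,w(x/x_2)$ there. Fubini's theorem and (7) give

$$\begin{aligned}\int_{x_1}^{x_2}\{|W'|(-xq)-\phi(d)\}\,dx&=\int_{x_1}^{x_2}\{\varrho\,w(x/x_2)(d-\sigma)-\phi(d)\}\,dx\\&\le\varrho\,x_2\int_{x_1/x_2}^1(g-\sigma w).\end{aligned}$$

Now $g/w$ is decreasing and $\int_0^1g\big/\int_0^1w=\tau_\alpha\le\sigma$. The last integral is therefore nonpositive. Summing over the components proves (14). ∎

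**Proof of Theorem 1(ii):** Let $\sigma>\max(\tau,\tau_\alpha)$ and choose $\tau_1\in(\tau,\sigma)$. Lemmas 2 and 3 give $\limsup\rho_n\le(\sigma/\tau_\alpha)^r$. Let $\sigma\downarrow\max(\tau,\tau_\alpha)$. The resulting bound holds for every $\alpha<\beta$, so it implies (3). Part (i) then shows that the limit exists and has the stated value. ∎

**Remark:** Asymptotically, Pinsker's risk (2) is the squared norm of the longest initial run $n\theta_i^2=\tau_\alpha$ that fits in $\Theta(\alpha,B)$. A sharp-adaptive estimator must therefore detect every flat signal above this level. Theorem 1 shows that this necessary condition alone determines how much pooling is needed.

## 4 Nonrandom pools

Sharp adaptation with logarithmic pools does not depend on randomization. It is enough for each group to consult the group at half its frequency.

**Theorem 2** *If $0<\alpha<\beta$ and $c\ge25\,c_*(\alpha)$, then $\rho_n(\hat\theta^P;\alpha,B)\to1$ for every $B>0$. In particular, if $c\ge25\,c_*(\alpha_0)$, then $\hat\theta^P$ is sharp-adaptive over $\alpha_0\le\alpha<\beta$, $B>0$.*

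**Proof:** Let $t=(1-2^{-\alpha})/(\sqrt2+2^{-\alpha})$, so that $1-2^{-\alpha}(1+t)=\sqrt2\,t$. From $1-e^{-x}\ge x/(1+x)$ we get

$$t\ge\frac{\log2}{1+\sqrt2}\,\tau_\alpha>0.287\,\tau_\alpha.$$

Concavity of $I(\sqrt u)$ now gives $I(t)>\frac2{25}I(\tau_\alpha)\ge2I(\tau)$. Choose $\tau_1>\tau$ with $2I(\tau_1)\le I(t)$.

By (7), the $j$th summand of (9) equals $g(j/N)-v_j+p_j\phi(s_j)$, where

$$v_j=\frac{\{1-(j/N)^\alpha(1+s_j)\}^2}{1+s_j}\ge0.$$

Suppose that $2\le j\le N$ and $p_j=1$. Then both $s_j$ and $s_{[j/2]}$ are at most $t$. Since $[j/2]\le N/2$,

$$v_{[j/2]}\ge\frac{\{1-2^{-\alpha}(1+t)\}^2}{1+t}=2\phi(t)\ge2\phi(s_j).$$

Each index is the parent of at most two others, and $s_1=0$. Hence $\sum p_j\phi(s_j)\le\sum v_j$, and $\Gamma_N(\tau_1)\le N^{-1}\sum g(j/N)\le L_*$. Lemma 2 completes the proof. ∎

**Remark:** The lower bound (6) applies to nonrandom pools as well. Their critical constant therefore lies between $c_*(\alpha_0)$ and $25c_*(\alpha_0)$. We have not determined its exact value.

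## 5 Disjoint blocks

Define

$$L(\tau)=\int_0^1\max\{g(x),\tau w(x)\}\,dx.$$

The constant in Theorem 1 is $\{\max(\int g,\ \tau\int w)/L_*\}^r$. For partitions the maximum moves inside the integral. Since $g/w\to0$ as $x\uparrow1$, we have $L(\tau)>L_*$ for every $\tau>0$.

**Theorem 3** *(i) Every $m$-block estimator satisfying (3) obeys*

$$\sup_{B>0}\ \limsup_{n\to\infty}\rho_n(\hat\theta;\alpha,B)\ \ge\ \{L(\tau)/L_*\}^r>1\qquad\text{for all }0<\alpha<\beta.$$

*(ii) The estimator $\hat\theta^C$ satisfies (3), and $\limsup\rho_n(\hat\theta^C;\alpha,B)\le\{L(\tau)/L_*\}^r$ for all $0<\alpha<\beta$ and $B>0$.*

Part (i) covers blocks that mix widely different frequencies. We handle them by averaging over the scale of the ellipsoid, by means of the following lemma.

**Lemma 4** *Let $0<\tau_0<1$, let $x_0\in(0,1)$ solve $g(x_0)=\tau_0w(x_0)$, and put $\Delta=L(\tau_0)-L_*$. For every finite nonempty set $b$ of positive integers there exist $t_b\ge x_0/\max b$ and numbers $\sigma_i\ge0$ with $\sum_{i\in b}\sigma_i^2=|b|\tau_0^2$ such that*

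$$\sum_{i\in b}\int_{t_b}^\infty\{\sigma_iw(ti)-g(ti)\}\,dt\ \ge\ \Delta\sum_{i\in b}\frac1i. \tag{15}$$

**Proof:** Write $\bar w(x)=\int_x^\infty w$ and $\bar g(x)=\int_x^\infty g$, and put

$$f(x)=\bar w(x)/x,\qquad \psi(x)=\{\bar g(x)+\Delta\}/x.$$

The function $f$ decreases strictly from $\infty$ to 0 on $(0,1]$ and vanishes afterwards. Since $\Delta=\tau_0\bar w(x_0)-\bar g(x_0)$, we have $\psi(x_0)=\tau_0f(x_0)$.

We claim that $\psi$ is a concave function of $f^2$ on $(0,1]$. With $v=xg+\bar g$ we have $\psi'=-(v+\Delta)/x^2$ and $f'=-r(1-x^{2\alpha+1})/x^2$. Thus

$$\frac{d\psi}{d(f^2)}=\frac1{2r(1-x^{2\alpha+1})}\left(\frac vf+\frac\Delta f\right).$$

The claim follows if this increases in $x$, and for that it suffices that $v/f$ increases. Putting $x=e^{-2u}$, we have

$$\frac{v'}{f'}=(2\alpha+1)\frac{x^{\alpha+2}(1-x^\alpha)}{1-x^{2\alpha+1}}=(2\alpha+1)\,x^{(\alpha+3)/2}\,\frac{\sinh\alpha u}{\sinh(2\alpha+1)u}.$$

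The last ratio decreases in $u$, so $v'/f'$ increases in $x$. As $v(1)=f(1)=0$, the ratio $v(x)/f(x)$ is the average of $v'/f'$ over $(x,1)$ with weight $|f'|$. It therefore increases too, which proves the claim.

Choose $t_b$ so that the average of $f(t_bi)^2$ over $i\in b$ equals $f(x_0)^2$. Then $t_b\max b\ge x_0$. Put $\sigma_i=\tau_0f(t_bi)/f(x_0)$. The left side of (15) minus the right side is

$$t_b\sum_{i\in b}\{\sigma_if(t_bi)-\psi(t_bi)\}=t_b\Big\{|b|\psi(x_0)-\sum_{i\in b}\psi(t_bi)\Big\}.$$

Replacing $t_bi$ by $\min(t_bi,1)$ leaves $f$ unchanged and does not decrease $\psi$. Jensen's inequality now shows that the last expression is nonnegative. ∎

**Proof of Theorem 3:** In the consecutive design $p_j=\mathbf 1\{s_j\le\tau_1\}$. By (7), the $j$th summand of (9) is at most $\max\{g(j/N),\tau_1w(j/N)\}$. Lemma 2, with $\tau_1\downarrow\tau$, gives the bound in (ii), and this bound implies (3).

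If $\tau\ge1$ then $L(\tau)=r\tau$, and (i) follows from Theorem 1. Suppose that $\tau<1$ and fix $0<\tau_0<\tau$. Let $\rho$ denote the supremum in (i), which we may assume finite. Fix a large integer $A$, and put

$$M=\lceil n^{1-r}\rceil,\qquad J=\{i:M<i\le AM\},\qquad t_0=x_0/(AM).$$

Let $b$ range over the nonempty intersections of $J$ with the blocks of the estimator. Apply Lemma 4 to each of them, and note that $t_b\ge t_0$.

For $t\ge t_0$ define $s_i=0$ outside $J$, and for $i\in b$ put

$$s_i=\begin{cases}\sigma_i\mathbf 1\{ti<1\}&\text{if }t\ge t_b,\\ \{(ti)^{-\alpha}-1\}_+&\text{if }t<t_b.\end{cases}$$

Let $\mathcal H$ be the union of the sets $b$ with $t\ge t_b$. It satisfies the condition of Lemma 1. Moreover $\sum s_i\le C_AM$, where $C_A$ depends only on $A$, $\alpha$ and $\tau_0$. Direct substitution gives

$$\begin{aligned}\Pi(t)&:=\sum_{i\in\mathcal H}s_i+\sum_{i\notin\mathcal H}\frac{s_i}{1+s_i}-\sum_i(ti)^{2\alpha}s_i\\&\phantom{:}=\sum_{i\in\mathcal H}\sigma_iw(ti)+\sum_{i\in J\setminus\mathcal H}g(ti).\end{aligned} \tag{16}$$

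This vanishes for $t\ge1/M$. By (15) and the inequality $\bar g(x)\ge L_*-x$,

$$\int_{t_0}^{1/M}\Pi(t)\,dt\ge\sum_{i\in J}\frac{\bar g(t_0i)+\Delta}i\ge L(\tau_0)\log A-1-o(1).$$

Since $\int_{t_0}^{1/M}dt/t=\log(A/x_0)$, there is a $t=t_n\in[t_0,1/M]$ with

$$t\,\Pi(t)\ge\frac{L(\tau_0)\log A-1}{\log(A/x_0)}-o(1). \tag{17}$$

Take the prior of Lemma 1 for this $t$ and any $\eta>0$. Write $B(\theta)=\sum a_i\theta_i^2$. On the support of the prior, $B(\theta)$ is bounded by a constant $B_1$ not depending on $n$. Apply the definition of $\rho$ on an arbitrarily fine finite grid of radii in $(0,B_1]$, and then use (8). Uniformly on the support of the prior,

$$nR(\theta,\hat\theta)\le\rho\,C_\alpha\{nB(\theta)\}^{1-r}+o(M)\le\rho^{1/r}L_*/t+t^{2\alpha}nB(\theta)+o(M).$$

The prior mean of $t^{2\alpha}nB(\theta)$ is at most $\sum(ti)^{2\alpha}s_i+o(M)$. Comparison with Lemma 1 and (16) gives

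$$t\,\Pi(t)\le\rho^{1/r}L_*+\eta C_A+o(1).$$

Combine this with (17). Letting in turn $n\to\infty$, $\eta\downarrow0$, $A\to\infty$ and $\tau_0\uparrow\tau$ yields $\rho^{1/r}L_*\ge L(\tau)$. ∎

**Corollary 2** *Let $0<\alpha_0<\beta$ and let $m=m_n$ be any sequence of positive integers. There is an $m$-block estimator that is sharp-adaptive over $\alpha_0\le\alpha<\beta$, $B>0$, if and only if $m/\log n\to\infty$.*

**Proof:** If $m/\log n$ does not tend to infinity, then $m\le[c\log n]$ along a subsequence for some finite $c$. The proof of Theorem 3(i) applies along that subsequence. Conversely, suppose that $m/\log n\to\infty$, and use the consecutive design with $\ell=\min(m,[\log^2n])$. The thresholds in (4) are at most $\log n=o(\ell)$, so the proof of Lemma 2 applies with every $\tau_1>0$. Finally, $L(\tau_1)\to L_*$ as $\tau_1\downarrow0$. ∎

**Remark:** The sufficiency in Corollary 2 is to be expected from the oracle inequalities of Cavalier and Tsybakov (2001). The new part is the necessity, for all nonrandom partitions and all rules within blocks.

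## 6 Numerical values

Take $\beta=\infty$. At $c=c_*(\alpha)$ the estimator $\hat\theta^R$ has limiting risk ratio one over $\Theta(\alpha,B)$. At the same value of $c$, direct integration shows that the best ratio for disjoint blocks is

$$\{L(\tau_\alpha)/L_*\}^r=\big\{1+2(2\alpha+1)^{-1-1/\alpha}\big\}^r.$$

Table 1 lists both constants.

| $\alpha$ | 0.5 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $c_*(\alpha)$ | 21.91 | 7.05 | 2.57 | 1.50 | 1.05 | 0.80 |
| Ratio for disjoint blocks | 1.118 | 1.143 | 1.141 | 1.127 | 1.113 | 1.102 |

Table 1: The critical constant, and the risk ratio of the best partition at that constant.

In particular, the $\log n$ coefficients used by BlockJS are enough for sharp adaptation over all $\alpha\ge5$ if they are pooled according to the random design. No choice of pools of that size is enough for all $\alpha\ge4$. These are limiting values. The error terms in our proofs decrease slowly, and we make no claim about performance at moderate sample sizes.
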